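# THE FINITE SAMPLE BREAKDOWN POINT OF M-REGRESSION WITH A GENERAL UNIMODAL LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite sample breakdown point of regression M-estimators with fixed scale, a given design matrix of full rank, and outliers in the dependent variable only. The loss is continuous, vanishes at the origin, and is monotone and not identically zero on each side of it. It need not be convex, symmetric, subadditive or regularly varying. For every loss that is unbounded in both directions, we find the number of outliers needed for breakdown to within one, for all data. For every loss that is strictly monotone on each side, bounded or not, we prove an exact formula for almost all data. An example shows that this formula can fail on exceptional designs. For convex losses we give an exact criterion for all data, which contains the theorem of Giloni and Padberg on $\ell_1$-regression. We also close the gap in the bounds of Mizera and Müller under a condition on the derivative of the loss, and we characterize the unbounded losses whose breakdown point is always maximal.

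**Key words.** M-estimators, $\ell_1$-regression, breakdown point, fixed designs, nonconvex losses, robustness

**AMS subject classifications.** 62F35, 62J05, 90C26, 90C31

## 1. Introduction.

The subject of this paper is the conditional breakdown point $\alpha(\rho,y|X)$ of the regression estimator with loss $\rho$: the design matrix $X$ is fixed and only $y$ can be contaminated. Giloni and Padberg [4, Theorem 3] prove that for $\rho(t)=|t|$ it equals $(s+1)/n$, where $s$ is the stability of $X$. Related results are due to He et al. [6], Ellis and Morgenthaler [2], and Flores [3]. The most general results that we know are those of Mizera and Müller [9, 10]. They require an unbounded, regularly varying loss that is subadditive up to a constant, and in general they leave two possible values.

We drop these requirements. To each set $E$ of observations we attach a number $\lambda_E$, which depends on $\rho$ and $X$ only, and the least loss $T_E(y)$ with which the other observations can be fitted. The central formula is

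$$\alpha(\rho,y|X)=\frac1n\min\{|E| : E\ne\emptyset,\ \lambda_E\le T_E(y)\}.\tag{1}$$

We prove it in three settings:

- for almost all $(X,y)$, if $\rho$ is strictly monotone on each half-line (Theorem 2);
- for all $X$ in general position and all $y$, if $\rho$ is constant on both tails (Theorem 2);
- for all $X$ of full rank and all $y$, if $\rho$ is convex and is affine on both tails or on neither (Theorem 3).

The last case includes the theorem of [4], and Theorem 3 also gives the exact value for the remaining convex losses. For every loss that is unbounded in both directions, (1) is correct to within $1/n$ for all data (Theorem 1). Theorems 4 and 5 give criteria for choosing between the two possible values on an arbitrary design, under assumptions on the tails of the loss.

### 1.1. M-regression.

Let $X$ be an $n\times p$ matrix of rank $p<n$ with rows $x^1,\dots,x^n$, let $y\in\mathbb R^n$, and let $N=\{1,\dots,n\}$. We say that $X$ is *in general position* if any $p$ of its rows are independent.

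A *loss* is a continuous function $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$ that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, and whose limits $\rho(\pm\infty)$ are positive. We call it *unbounded* if both limits are infinite. The M-regression estimates are the elements of

$$B(y)=\arg\min_\beta F(\beta;y),\qquad F(\beta;y)=\sum_{i\in N}\rho(y_i-x^i\beta).$$

A sequence $\beta_k$ is *escaping* if $\|\beta_k\|\to\infty$, each $x^i\beta_k$ converges in $[-\infty,\infty]$, and there are signs $\sigma_i=\pm1$ with $\sigma_ix^i\beta_k\ge0$ for all $k$. Every unbounded sequence has an escaping subsequence. For an escaping sequence, $Z$ denotes the set of $i$ for which the limit is finite. The submatrix $X_Z$ of these rows has rank less than $p$, so $Z\neq N$.

LEMMA 1. *$B(y)$ is nonempty and compact.*

*Proof.* It suffices to show that no minimizing sequence is escaping. Suppose that $\beta_k$ is one. There are $\delta_k\to0$ with $X_Z(\beta_k+\delta_k)=\lim_j X_Z\beta_j$. Fix $k$ so large that, at $\beta_k+\delta_k$, each residual outside $Z$ has the sign of its infinite limit. Take $\xi\ne0$ with $X_Z\xi=0$. Since $X\xi\ne0$, we can move along $\xi$ or $-\xi$ until a residual outside $Z$ first vanishes. At that point every term of $F$ is at most its limit along $\beta_k$, and one term is strictly smaller. Hence the sequence was not minimizing. □

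## 2. The breakdown point of M-regression.

### 2.1. Breakdown point.

A *contamination on* $E\subseteq N$ is a vector $\tilde y$ with $\tilde y_i=y_i$ for $i\notin E$. We say that $E$ *breaks* if the union of the sets $B(\tilde y)$ over all contaminations on $E$ is unbounded. The empty set does not break, and supersets of a set that breaks also break. The conditional breakdown point of Donoho and Huber [1] is

$$\alpha=\alpha(\rho,y|X)=\frac1n\min\{|E|:E\text{ breaks}\}.$$

As in [4], all optimal solutions count.

Let $d$ be the least number of nonzero components of $X\xi$ over $\xi\ne0$. In general position $d=n-p+1$. The following equivariance bound is classical [11, 12].

LEMMA 2. $n\alpha\le\lceil d/2\rceil$.

*Proof.* Take $\xi$ attaining $d$ and split the support of $X\xi$ into sets $E_1,E_2$ of size at most $\lceil d/2\rceil$. Obtain $y'$ from $y$ by adding $tX\xi$ on $E_1$, and $y''$ by subtracting it on $E_2$. Then $B(y')=B(y'')+t\xi$ for all $t$, so $E_1$ or $E_2$ breaks. □

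### 2.2. *q*-strength and *s*-stability for a general loss.

The most that one outlier can gain when its fitted value moves by $t$ is

$$\omega(t)=\sup_{u\in\mathbb R}\{\rho(u+t)-\rho(u)\}\in[\rho(t),\infty].$$

If $ut<0$, then $\rho(u+t)-\rho(u)\le\rho(t)$. The supremum may therefore be restricted to $ut\ge0$, and it follows that $\omega$ is monotone on each half-line. Moreover $\omega$ is lower semicontinuous and subadditive. In particular, on each open half-line it is finite everywhere or nowhere. For $E\subseteq N$ define

$$\Phi_E(\beta)=\sum_{i\notin E}\rho(-x^i\beta)-\sum_{i\in E}\omega(x^i\beta),\qquad \lambda_E=\liminf_{\|\beta\|\to\infty}\Phi_E(\beta),\tag{2}$$

$$G_E(\beta)=\sum_{i\notin E}\rho(y_i-x^i\beta),\qquad T_E(y)=\inf_\beta G_E(\beta).\tag{3}$$

LEMMA 3. *If $\omega$ is not finite and $x^j\ne0$, then $\lambda_{\{j\}}=-\infty$ and $\{j\}$ breaks.*

*Proof.* By symmetry, let $\omega=\infty$ on $(0,\infty)$. The first claim is clear. Given $R$, put $A=R\|x^j\|$ and choose $\beta$ with $x^j\beta=A+1$. Choose $u\ge0$ with $\rho(u+1)-\rho(u)>G_{\{j\}}(\beta)$, and set $\tilde y_j=u+A+1$. For $\|\gamma\|\le R$ we get $F(\gamma;\tilde y)\ge\rho(u+1)>F(\beta;\tilde y)$. □

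In this case $\alpha=1/n$, and Theorems 1 and 2 below are immediate. Suppose now that $\omega$ is finite, and put

$$\Gamma_E(\beta)=G_E(\beta)-\sum_{i\in E}\omega(x^i\beta).$$

The difference $\Gamma_E-\Phi_E$ is bounded, because $-\omega(-y_i)\le\rho(y_i-x^i\beta)-\rho(-x^i\beta)\le\omega(y_i)$. Every contamination on $E$ satisfies

$$F(\beta;\tilde y)-\sum_{i\in E}\rho(\tilde y_i)\ge\Gamma_E(\beta).\tag{4}$$

For a given $\beta$, the two sides of (4) can be made arbitrarily close by a choice

$$\tilde y_i=u_i+x^i\beta,\qquad u_i\,x^i\beta\ge0\qquad(i\in E).\tag{5}$$

Finally, if $\beta\in B(\tilde y)$, then $F(\beta;\tilde y)\le F(\gamma;\tilde y)$ gives

$$G_E(\beta)-\sum_{i\in E}\omega\big(x^i(\beta-\gamma)\big)\le G_E(\gamma)\qquad\text{for all }\gamma.\tag{6}$$

PROPOSITION 1. *Let $\omega$ be finite. If $\lambda_E=+\infty$, then $E$ does not break. If $\lambda_E=-\infty$, then $E$ breaks.*

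*Proof.* By (6) with $\gamma=0$, all contaminated estimates satisfy $\Gamma_E(\beta)\le G_E(0)$. This proves the first claim. For the second, take $\beta_k$ with $\Gamma_E(\beta_k)\to-\infty$. Choose $\tilde y^k$ by (5) so that the left side of (4) at $\beta_k$ tends to $-\infty$. On any ball, (4) bounds that side from below uniformly in $k$. Hence $B(\tilde y^k)$ eventually misses the ball. □

Let $\rho$ be unbounded, so that $\lambda_\emptyset=+\infty$ and $\lambda_N=-\infty$. We call $X$ *$s$-stable for $\rho$* if $s$ is the largest integer such that $\lambda_E=+\infty$ whenever $|E|\le s$. We call it *$q$-strong for $\rho$* if $q$ is the largest integer such that $\lambda_E>-\infty$ whenever $|E|\le q$. These definitions extend those of [4]; see section 2.4.

THEOREM 1. *Let $\rho$ be an unbounded loss, and let $X$ be $s$-stable and $q$-strong for $\rho$. Then for every $y$,*

$$s+1\le n\,\alpha(\rho,y|X)\le q+1\le s+2.$$

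*Proof.* If $\omega$ is not finite, then $s=q=0$ and $n\alpha=1$ by Lemma 3. Otherwise Proposition 1 gives the first two inequalities. For the third, take $E$ with $|E|=s+1$ and an escaping sequence along which $\Phi_E$ is bounded above. If there is $j\notin E\cup Z$, then

$$\Phi_{E\cup\{j\}}(\beta_k)=\Phi_E(\beta_k)-\rho(-x^j\beta_k)-\omega(x^j\beta_k)\to-\infty .$$

If there is none, the first sum in (2) stays bounded and the second diverges, so $\lambda_E=-\infty$. In both cases $q\le s+1$. □

The minimum in (1) also lies between $s+1$ and $q+1$. Thus for unbounded losses (1) is always correct to within $1/n$, and it is exact when $q=s$.

*Example* 1. Let $h(t)$ be the measure of $[0,t]\cap\bigcup_{k\ge1}[e^{k^3},e^{k^3}+k]$, and let $\rho(t)=\log(1+|t|)+h(|t|)$. This loss is even and Lipschitz, and $\rho(t)\sim\log|t|$. But $\omega(t)\ge|t|$, so $q=0$ and $\alpha=1/n$ on every design. The growth rate of a loss therefore does not determine its breakdown point. □

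The next result identifies the unbounded losses that always attain the bound of Lemma 2.

PROPOSITION 2. *An unbounded loss satisfies $n\alpha=\lceil d/2\rceil$ for all $n$, $p$, $X$ and $y$ if and only if*

$$\limsup_{|t|\to\infty}\frac{\omega(Kt)}{\rho(t)}\le1\qquad\text{for every }K\in\mathbb R.\tag{7}$$

*Proof.* Assume (7) and let $|E|=m<d/2$. By compactness there are $c,C>0$ such that, for every $\beta$, all rows satisfy $|x^i\beta|\le C\|\beta\|$ and at least $d$ rows satisfy $|x^i\beta|\ge c\|\beta\|$. At least $m+1$ of the latter lie outside $E$. Put $\mu=\min_\pm\rho(\pm c\|\beta\|)$. Then (7) with $K=\pm C/c$ gives $\Phi_E(\beta)\ge(m+1)\mu-m(1+o(1))\mu\to\infty$. Theorem 1 and Lemma 2 give the claim.

If (7) fails for $K$, choose $m$ with $(m+1)/m$ below the upper limit. Let $p=1$, and let $X$ have $m$ entries $K$, indexed by $E$, and $m+1$ entries $-1$. Then $\Phi_E(t)=(m+1)\rho(t)-m\,\omega(Kt)$, so $\lambda_E=-\infty$. Hence $n\alpha\le m<\lceil d/2\rceil$. □

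### 2.3. The exact formula.

It remains to treat sets with finite $\lambda_E$. For a bounded loss all sets are of this kind. The bounded errors that were harmless in Proposition 1 now decide the outcome. We remove them by stretching an escaping sequence by a factor close to one, since by monotonicity such a stretch outweighs any bounded shift.

For $\theta>0$, let $\Phi_E^\theta$ and $\lambda_E(\theta)$ be given by (2) with $\rho(-\theta x^i\beta)$ in place of $\rho(-x^i\beta)$. The function $\theta\mapsto\lambda_E(\theta)\in[-\infty,\infty]$ is nondecreasing. We call $X$ *regular for $\rho$* if it is in general position and each of these functions is continuous at $\theta=1$.

PROPOSITION 3.

(i) *For every loss, Lebesgue almost every $X\in\mathbb R^{n\times p}$ is regular.*

(ii) *If $\sup_t|\rho(\theta t)-\rho(t)|\to0$ as $\theta\to1$, then every $X$ in general position is regular. This holds for all bounded losses and for $\log(1+t^2)$.*

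*Proof.* (i) Fix $E$, and let $D$ be the set of all $n\times p$ matrices for which $\lambda_E(\cdot)$ is discontinuous at $1$. The function $\inf_{\|\beta\|\ge k}\Phi^\theta_E(\beta)$ is upper semicontinuous in $X$. Hence $\lambda_E(\theta)$ and its one-sided limits at $1$ are Borel functions of $X$, and $D$ is a Borel set.

Let $g_\theta$ multiply the rows outside $E$ by $\theta$. Then $g_\theta X\in D$ exactly when $\theta$ is a discontinuity of the monotone function $\lambda_E(\cdot)$ belonging to $X$. There are at most countably many such $\theta$. By Tonelli's theorem,

$$0=\iint_1^2 \mathbf 1_D(g_\theta X)\,d\theta\,dX=\operatorname{vol}(D)\int_1^2\theta^{-p(n-|E|)}\,d\theta .$$

So $D$ is null. The matrices that are not in general position also form a null set.

(ii) We have $|\Phi^\theta_E-\Phi_E|\le n\sup_t|\rho(\theta t)-\rho(t)|$ wherever $\Phi_E$ is finite, and both functions equal $-\infty$ elsewhere. The hypothesis says that $z\mapsto\rho(\pm e^z)$ is uniformly continuous, which is true for the losses named. □

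We shall use the following adjustment. Let $X$ be in general position, let $\beta_k$ be escaping, and put $\mu_k=\min_{i\notin Z}|x^i\beta_k|$, so that $\mu_k\to\infty$. Since $|Z|<p$, the matrix $X_Z$ has a right inverse $A$. Given $c>0$ and vectors $z^k\in\mathbb R^Z$ with $z^k=o(\mu_k)$, put $\beta'_k=c\beta_k+A(z^k-cX_Z\beta_k)$. If $Z$ is empty, put $\beta_k'=c\beta_k$. Then

$$X_Z\beta_k'=z^k,\qquad \frac{x^i\beta'_k}{x^i\beta_k}\to c\quad(i\notin Z),\qquad\|\beta_k'\|\to\infty.\tag{8}$$

PROPOSITION 4. *Let $X$ be in general position and let $\omega$ be finite.*

(i) *If $E$ breaks, then $\lambda_E(\theta)\le T_E(y)$ for every $\theta<1$.*

(ii) *If $\lambda_E(\theta)<T_E(y)$ for some $\theta>1$, then $E$ breaks.*

*Proof.* (i) Take an escaping sequence $\beta_k\in B(\tilde y^k)$, where the $\tilde y^k$ are contaminations on $E$. Fix $\gamma$ and $1<c<1/\theta$. Apply (8) with $z^k_i=0$ for $i\in Z\setminus E$ and $z_i^k=x^i(\beta_k-\gamma)$ for $i\in Z\cap E$. For $i\notin Z$ we have

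$$\frac{-\theta x^i\beta_k'}{y_i-x^i\beta_k}\to\theta c<1,\qquad\frac{x^i\beta_k'}{x^i(\beta_k-\gamma)}\to c>1 .$$

The monotonicity of $\rho$ and $\omega$, together with (6), gives for large $k$

$$\Phi_E^\theta(\beta_k')\le G_E(\beta_k)-\sum_{i\in E}\omega\big(x^i(\beta_k-\gamma)\big)\le G_E(\gamma).$$

Hence $\lambda_E(\theta)\le G_E(\gamma)$ for every $\gamma$.

(ii) Choose $\varepsilon>0$ and an escaping sequence with $\Phi_E^\theta(\beta_k)\le T_E(y)-2\varepsilon$. Fix $1<c<\theta$ and apply (8) with

$$z_i^k=y_i\quad(i\in Z\setminus E),\qquad z_i^k=\sigma_i\sqrt{\mu_k}\quad(i\in Z\cap E).\tag{9}$$

For $i\in E$ choose $u_i^k$ with $\sigma_iu_i^k\ge0$ and

$$\rho(u_i^k+x^i\beta_k)-\rho(u_i^k)\ge\omega(x^i\beta_k)-\varepsilon/n,$$

and set $\tilde y_i^k=u_i^k+x^i\beta'_k$.

Fix $R$. For every $i\in E$ we have $\sigma_ix^i(\beta_k'-\beta_k)\to+\infty$. So for large $k$ and all $\|\gamma\|\le R$,

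$$\sigma_i(\tilde y_i^k-x^i\gamma)\ge\sigma_i(u_i^k+x^i\beta_k)\ge0,$$

and therefore

$$F(\gamma;\tilde y^k)\ge T_E(y)+\sum_{i\in E}\big(\rho(u_i^k)+\omega(x^i\beta_k)\big)-\varepsilon .$$

At $\beta_k'$ the residuals in $Z\setminus E$ vanish. For $i\notin Z\cup E$, the ratio of $y_i-x^i\beta_k'$ to $-\theta x^i\beta_k$ tends to $c/\theta<1$. So for large $k$,

$$F(\beta_k';\tilde y^k)\le\sum_{i\notin E}\rho(-\theta x^i\beta_k)+\sum_{i\in E}\rho(u_i^k).$$

Subtracting, $F(\beta_k';\tilde y^k)-F(\gamma;\tilde y^k)\le-\varepsilon$. Thus $B(\tilde y^k)$ misses the ball of radius $R$. □

Let $m(y)$ be the minimum in (1), and let $m^+(y)$ be the same minimum with the strict inequality $\lambda_E<T_E(y)$. Both exist, because $\lambda_N<0=T_N(y)$.

THEOREM 2. *Let $\rho$ be any loss and let $X$ be regular for $\rho$.*

(i) *For every $y$, $\ m(y)\le n\,\alpha(\rho,y|X)\le m^+(y)$.*

(ii) *If $\rho$ is strictly monotone on each half-line, then (1) holds for almost every $y$.*

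(iii) *If $\rho$ is constant on $(-\infty,-t_0]$ and on $[t_0,\infty)$ for some $t_0$, then (1) holds for every $y$.*

*Proof.* By Lemma 3 we may assume that $\omega$ is finite. Part (i) follows from Proposition 4 by letting $\theta\to1$.

(ii) Let $n-|E|>p$. The vectors $y$ whose components outside $E$ can be fitted exactly form a proper subspace. For any other $y$, the infimum $T_E(y)$ is attained at some $\gamma$ by Lemma 1, with some residual nonzero. Using $\tau\gamma$ we obtain $T_E(\tau y)<T_E(y)$ for $0<\tau<1$. So each ray from the origin outside the subspace meets $\{y:T_E(y)=\lambda_E\}$ at most once. This set is Borel, since $T_E$ is upper semicontinuous, and hence it is null.

Take $y$ outside these finitely many null sets, and let $E$ attain $m(y)$. If $n-|E|>p$, then $\lambda_E<T_E(y)$ and (i) applies. Otherwise $d=n-p+1\le|E|+1$, and Lemma 2 gives $n\alpha\le\lceil(|E|+1)/2\rceil\le|E|$.

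(iii) Let $\lambda_E\le T_E(y)$, and take an escaping sequence with $\Phi_E(\beta_k)\to\lambda_E$. Apply (8) and (9) with $c=1$, and set $\tilde y_i^k=x^i\beta_k'$ for $i\in E$. Put

$$S_1=\sum_{i\notin E\cup Z}\rho(-\sigma_i\infty),\qquad S_2=\sum_{i\in E}\rho(\sigma_i\infty).$$

Since $\omega(x^i\beta_k)\le\rho(\sigma_i\infty)$, we have $S_1-S_2\le\lambda_E\le T_E(y)$. Given $R$, for large $k$ and all $\|\gamma\|\le R$ we get

$$F(\beta_k';\tilde y^k)=S_1\le T_E(y)+S_2\le F(\gamma;\tilde y^k).$$

As $\|\beta_k'\|>R$ for large $k$, the set $B(\tilde y^k)$ is not contained in the ball. Hence $E$ breaks, and (i) completes the proof. □

*Example* 2. Let $\rho$ be even with $\rho(\infty)=1$, and let $X$ be in general position. Then $\rho\le\omega\le1$. Along an escaping sequence at most $p-1$ fitted values stay bounded. Hence $\lambda_E\ge n-p+1-2|E|$. If $|E|\le n-p+1$, a direction orthogonal to $p-1$ rows outside $E$ gives equality. Thus

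$$m(y)=\min\Big\{m\ge1:\ \max_{|E|=m}T_E(y)\ge n-p+1-2m\Big\}.$$

For Tukey's biweight and Hampel's loss, scaled so that $\rho(\infty)=1$, this equals $n\alpha$ for every $y$. □

### 2.4. Related work on $\alpha(\rho,y|X)$.

For $\rho(t)=|t|$ we have $\omega=\rho$, and $\Phi_E(\xi)=\sum_{i\notin E}|x^i\xi|-\sum_{i\in E}|x^i\xi|$ is positively homogeneous. So $\lambda_E=+\infty$ means that $\Phi_E>0$ away from the origin, and $\lambda_E>-\infty$ means that $\Phi_E\ge0$. By [4, section 2.3 and Theorem 2], our $s$ and $q$ are then those of Giloni and Padberg. They prove $q\le s+1$ for this loss in general position. The comparison of the two sums goes back to [6, 2], and the exact value for $\ell_1$-regression also appears in [9].

Mizera and Müller [9] treat unbounded losses that vary regularly with an exponent $r$ and satisfy $\rho(u+t)\le\rho(u)+\rho(t)+C$. The last condition says that $\omega-\rho$ is bounded. They locate $n\alpha$ to within one by comparing sums of $|x^i\xi|^r$. They also show that slowly varying losses of their class attain the equivariance bound. Theorem 1 needs neither regular variation nor subadditivity, and Proposition 2 replaces their sufficient condition by a necessary and sufficient one.

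Losses of $\ell_1$-type, such as Huber's, are studied in [10, 3], and we claim no novelty for those cases of Theorem 3 below. For bounded losses in the location model, the dependence of the breakdown point on the fit to the clean data was found by Huber [7]; see also Zhang and Li [13]. Example 2 is the regression counterpart of their results.

Similar conditions occur in sparse recovery. Gribonval and Nielsen [5] give null space conditions for general sparseness measures. Liu, Jin and Gu [8] use monotonicity to show that exact and robust recovery differ only on a null set of matrices, and Proposition 3(i) is in the same spirit. We know of no earlier version of (1) for general losses.

## 3. Calculating the breakdown point for an arbitrary design matrix.

Designs with an intercept or with replicates form a null set, so Proposition 3(i) says nothing about them. In this section $X$ is any matrix of full rank, and we make assumptions on the loss instead. Theorems 3 and 4 use the following property, for some real $c_+$ and $c_-$:

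$$\rho(u+t)-\rho(u)\to c_\pm t\quad\text{as }u\to\pm\infty,\text{ uniformly for bounded }t.\tag{10}$$

It holds whenever $\rho'$ has finite limits at $\pm\infty$, and it implies that $\omega$ is finite. Following [4], we split $E$ into disjoint sets $U$ and $L$ of upper and lower outliers. Put

$$H_{U,L}(\gamma)=G_E(\gamma)-c_+\sum_{i\in U}x^i\gamma-c_-\sum_{i\in L}x^i\gamma .$$

If $\tilde y_i\to+\infty$ on $U$ and $\tilde y_i\to-\infty$ on $L$, then (10) gives

$$F(\gamma;\tilde y)-\sum_{i\in E}\rho(\tilde y_i)\to H_{U,L}(\gamma)\quad\text{uniformly on bounded sets.}\tag{11}$$

Let $\rho$ be convex first. If it is not Lipschitz, then $\omega$ is not finite and Lemma 3 gives (1), with $\alpha=1/n$. If it is Lipschitz, then (10) holds with its limiting slopes $c_-<0<c_+$, and $\omega(t)=\max\{c_+t,c_-t\}$.

Call a number $t$ *curved* if $t\ne0$ and $\rho$ is not affine on any unbounded interval on the same side of the origin as $t$. By convexity, if $t$ is curved, then $\rho(u+t)-\rho(u)<\omega(t)$ for all $u$. If $t\neq0$ is not curved, equality holds for all $u$ far enough out on the side of $t$. Put

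$$P_E(\xi)=\sum_{i\notin E}\omega(-x^i\xi)-\sum_{i\in E}\omega(x^i\xi).$$

THEOREM 3. *Let $\rho$ be a convex Lipschitz loss. For every $X$ and $y$, a set $E$ breaks if and only if some $\xi\ne0$ satisfies one of the following:*

(a) $P_E(\xi)<0$;

(b) *$P_E(\xi)=0$, and $-x^i\xi$ is curved for some $i\notin E$;*

(c) *$P_E(\xi)=0$, and $x^i\xi$ is curved for no $i\in E$.*

*If $\rho$ is affine on both tails or on neither, then $\alpha=(s+1)/n$ and (1) holds.*

*Proof.* We begin with necessity. Let $\beta_k\in B(\tilde y^k)$ with $\|\beta_k\|\to\infty$ and $\beta_k/\|\beta_k\|\to\xi$. Let $r^k_i$ be the residuals at $\beta_k$. Comparing $\beta_k$ with $\beta_k-\xi$ gives

$$\sum_{i\notin E}\big[\rho(r_i^k)-\rho(r_i^k+x^i\xi)\big]\le\sum_{i\in E}\big[\rho(r_i^k+x^i\xi)-\rho(r_i^k)\big].$$

For $i\notin E$ with $x^i\xi\ne0$, the residual $r_i^k$ diverges with the sign of $-x^i\xi$. So the left side tends to $\sum_{i\notin E}\omega(-x^i\xi)$. The right side is at most $\sum_{i\in E}\omega(x^i\xi)$. Hence $P_E(\xi)\le0$.

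Suppose that $P_E(\xi)=0$ and that (b) and (c) both fail. Then the left side equals its limit for large $k$, while the right side is strictly below its bound. This gives $P_E(\xi)<0$, a contradiction.

For sufficiency, remove from $E$ the rows with $x^i\xi=0$, which does not affect (a)–(c). Let $U$ and $L$ consist of the remaining rows with $x^i\xi>0$ and $x^i\xi<0$, respectively. Write $H=H_{U,L}$, and set $\tilde y_i^t=t\,x^i\xi$ on $E$. For all $\gamma$ and $\tau>0$,

$$H(\gamma+\tau\xi)-H(\gamma)\le\tau P_E(\xi)\le0,$$

and in cases (a) and (b) one of these inequalities is strict.

Suppose that all sets $B(\tilde y^t)$ lie in one ball, and take $\gamma_t\in B(\tilde y^t)$. By (11), any cluster point of $\gamma_t$ as $t\to\infty$ minimizes $H$. This is impossible in cases (a) and (b).

In case (c), let $t$ be large and $i\in E$. Then $\tilde y_i^t$ and the $i$th residuals at $\gamma_t$ and at $\gamma_t+t\xi/2$ all lie in the same affine tail. So the two sides of (11) are equal at both points, and $\gamma_t+t\xi/2$ is optimal as well. It lies outside the ball for large $t$, a contradiction.

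Finally, let both tails or neither be affine. If $\xi\ne0$ and $P_E(\xi)=0$, then $x^i\xi\ne0$ for some $i\notin E$, so (b) or (c) holds. Hence $E$ breaks exactly when $P_E(\xi)\le0$ for some $\xi\ne0$. In that case $\lambda_E\le0\le T_E(y)$, because $\Phi_E\le P_E$. Otherwise $\lambda_E=+\infty$, because $\Phi_E(\beta)=P_E(\beta)+o(\|\beta\|)$. □

Taking $\rho(t)=|t|$ gives [4, Theorem 3]. The last assertion of Theorem 3 also covers quantile regression.

For nonconvex losses the case $q=s+1$ depends on $y$. Define

$$\Lambda(U,L)=\liminf\Gamma_{U\cup L}(\beta),\qquad T(U,L)=\inf_\gamma H_{U,L}(\gamma).$$

Here the lower limit is taken as $\|\beta\|\to\infty$ with $x^i\beta\ge0$ on $U$ and $x^i\beta\le0$ on $L$. It is $+\infty$ if this cone is $\{0\}$.

THEOREM 4. *Let $\rho$ be an unbounded loss satisfying (10), and let $q=s+1$. Consider the disjoint pairs $(U,L)$ with $|U\cup L|=s+1$.*

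(i) *If $\Lambda(U,L)<T(U,L)$ for some pair, then $\alpha=(s+1)/n$.*

(ii) *If $\Lambda(U,L)>T(U,L)$ for all pairs, then $\alpha=(s+2)/n$.*

*Proof.* Let $|E|=s+1$. If $\Gamma_E$ is bounded above along an escaping sequence, then $E\cap Z=\emptyset$. Indeed, $j\in E\cap Z$ would give $\lambda_{E\setminus\{j\}}<\infty$, contrary to the definition of $s$.

(i) Take an escaping sequence in the cone with $\Gamma_E(\beta_k)\to\Lambda(U,L)$. Choose $\tilde y^k$ by (5) so that the left side of (4) at $\beta_k$ has the same limit. Since $E\cap Z=\emptyset$, (11) applies. On each ball that side is therefore eventually at least $T(U,L)-o(1)$. So $B(\tilde y^k)$ eventually misses the ball, and $E$ breaks. Now use Theorem 1.

(ii) Suppose that $E$ breaks, with an escaping sequence $\beta_k\in B(\tilde y^k)$. Put $g_i^k=\rho(\tilde y_i^k)-\rho(\tilde y_i^k-x^i\beta_k)$. Comparing $\beta_k$ with $0$ gives

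$$\Gamma_E(\beta_k)+\sum_{i\in E}\big(\omega(x^i\beta_k)-g_i^k\big)\le G_E(0).$$

The summands are nonnegative, so $E\cap Z=\emptyset$. They are also bounded, since $\lambda_E>-\infty$. Hence $g_i^k\to\infty$ for $i\in E$. It follows that $|\tilde y_i^k|\to\infty$, and that $\tilde y_i^k$ eventually has the sign $\sigma_i$, since the opposite sign would give $g_i^k\le0$.

Define $U$ and $L$ by these signs. By (4), optimality and (11), for every $\gamma$,

$$\Gamma_E(\beta_k)\le F(\gamma;\tilde y^k)-\sum_{i\in E}\rho(\tilde y_i^k)\to H_{U,L}(\gamma).$$

Thus $\Lambda(U,L)\le T(U,L)$, contrary to the hypothesis. Theorem 1 now gives $n\alpha=s+2$. □

*Example* 3. Let $\rho(t)=|t|+\min\{|t|,1\}$ and $X=(2,2,1,1,1,1)^T$. Here $\omega=\rho$ and $c_\pm=\pm1$. For $|\beta|\ge1$,

$$\Phi_E(\beta)=\Big(8-2\sum_{i\in E}x^i\Big)|\beta|+6-2|E|.$$

So $s=1$ and $q=2$. The only two-element set with finite $\lambda_E$ is $E=\{1,2\}$, for which $\lambda_E=2$. The only pairs with finite $\Lambda$ are $(E,\emptyset)$ and $(\emptyset,E)$, and for these

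$$T-\Lambda=\inf_\gamma\sum_{i=3}^6\Big(2\max\{\pm(y_i-\gamma),0\}+\min\{|y_i-\gamma|,1\}\Big)-2,$$

with the upper and lower sign, respectively.

If $(y_3,\dots,y_6)=(0,2,4,6)$, the sum is always at least $3$, so $\alpha=2/6$. If $(y_3,\dots,y_6)=(0,0,\frac34,\frac34)$, the sum equals $\frac32$ at $\gamma=\frac34$ and at $\gamma=0$, respectively, so $\alpha=3/6$. Thus no formula in $\rho$ and $X$ alone can cover all subadditive, regularly varying losses.

For the second sample, $T_E(y)=2\rho(\frac34)=3>\lambda_E$, so $m^+(y)=2<n\alpha$. Hence regularity cannot be weakened to general position in Theorem 2. □

Such a formula does exist when the loss departs far enough from a pure power. Let $v_1(\xi)\ge\dots\ge v_n(\xi)$ be the numbers $|x^i\xi|$ in decreasing order. For $r>0$ put

$$Q_m(v)=\sum_{i>m}v_i^r-\sum_{i\le m}v_i^r .$$

Let $M$ be the least $m$ with $Q_m(v(\xi))\le0$ for some $\xi\ne0$; this is the number used in [9]. Let $M^+$ be the least $m$ with $Q_m(v(\xi))<0$ for some $\xi$. Then $M\le M^+\le M+1$.

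THEOREM 5. *Let $\rho$ be an even loss such that $\omega-\rho$ is bounded and $\rho(wt)/\rho(t)\to w^r$ as $t\to\infty$ for all $w>0$, where $r>0$. Suppose that $\rho$ is continuously differentiable for large $t$, and put $e(t)=t\rho'(t)-r\rho(t)$. Then for every $X$ and $y$:*

(i) *if $e(t)\to+\infty$, then $n\alpha=M$;*

(ii) *if $e(t)\to-\infty$, then $n\alpha=\min\{M^+,\lceil d/2\rceil\}$.*

*Proof.* The loss is unbounded. Up to a bounded error, $\min_{|E|=m}\Phi_E(\beta)$ equals

$$\Psi_m(\beta)=\sum_{i>m}\rho(v_i(\beta))-\sum_{i\le m}\rho(v_i(\beta)).$$

By monotonicity, $\rho(w_kt_k)/\rho(t_k)\to w^r$ whenever $w_k\to w\ge0$ and $t_k\to\infty$. So $\Psi_m(t_k\xi_k)/\rho(t_k)\to Q_m(v(\xi))$ whenever $\xi_k\to\xi$. With Theorem 1 this gives $M\le n\alpha\le M^+$.

Put $\Delta(w,t)=\rho(wt)-w^r\rho(t)$. If $v(\beta)=t\,(w_1,\dots,w_n)$ with $w_m=1$, then

$$\Psi_m(\beta)=\rho(t)\,Q_m(w)+\sum_{i>m}\Delta(w_i,t)-\sum_{i\le m}\Delta(w_i,t).\tag{12}$$

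The derivative of $\rho(t)/t^r$ is $e(t)/t^{r+1}$. So when $t$ and $wt$ are large,

$$\Delta(w,t)=w^r\int_1^w e(tz)\,z^{-r-1}\,dz.\tag{13}$$

(i) We may assume that $m=M<M^+$. Take $\xi\ne0$ with $Q_m(v(\xi))=0$. Then $v_m(\xi)>0$, and we scale $\xi$ so that $w=v(\xi)$ has $w_m=1$. If every $w_i$ is $0$ or $1$, then exactly $2m$ of them are nonzero, and Lemma 2 gives $n\alpha\le m$. Otherwise, by (13), each $w_i\notin\{0,1\}$ contributes to (12) a term that tends to $-\infty$, and all other terms vanish. So $\Psi_m(t\xi)\to-\infty$, and $n\alpha\le q+1\le m$.

(ii) By Lemma 2 and Theorem 1, it suffices to show that $\Psi_m(\beta)\to\infty$ as $\|\beta\|\to\infty$ whenever $1\le m<M^+$ and $2m+1\le d$. In this case $v_{2m+1}(\beta)\ge c\|\beta\|$ for some $c>0$.

Let $\|\beta_k\|\to\infty$. Put $t_k=v_m(\beta_k)$, which tends to infinity, and $w^k=v(\beta_k)/t_k$. Passing to a subsequence, we may assume that $w^k\to w$, where $w$ is finite and $w_{2m+1}>0$. We have $Q_m(w^k)\ge0$ because $m<M^+$. If $Q_m(w)>0$, then $\Psi_m(\beta_k)/\rho(t_k)\to Q_m(w)$ and we are done.

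If $Q_m(w)=0$, then $w_j\ne1$ for some $j\le2m+1$. By (13), the contribution of the index $j$ to (12) tends to $+\infty$. It remains to bound the other contributions from below. Let $\rho$ be continuously differentiable with $e\le0$ on $[t_0,\infty)$. By (13), every index with $w_i^kt_k\ge t_0$ contributes a nonnegative amount. For large $k$, any other index has $i>m$ and contributes at least $-(t_0/t_k)^r\rho(t_k)\ge-\rho(t_0)$. Hence $\Psi_m(\beta_k)\to\infty$. □

### 3.1. The telephone data.

The design of the Belgian telephone data [12] consists of an intercept and 24 consecutive years, so $d=23$. For the $\ell_1$ loss, [4, Table 1] reports $s=5$ and $q=6$. Thus $M=6$ and $M^+=7$ when $r=1$, and bounds based on the exponent alone do not decide between these values. The results above give the following for every $y$.

| Loss | Breakdown point | Source |
|---|---|---|
| even, convex and Lipschitz | $6/24$ | Theorem 3 |
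| $\lvert t\rvert+\log(1+\lvert t\rvert)$ | $7/24$ | Theorem 5(ii) |
| $\log(1+\lvert t\rvert)$ | $12/24$ | [9] or Proposition 2 |
| the loss of Example 1 | $1/24$ | Theorem 1 |

For the second loss, $\omega=\rho$ and $e(t)=t/(1+t)-\log(1+t)\to-\infty$. This loss is asymptotic to $|t|$, yet on this design it withstands one more outlier than $\ell_1$-regression does. The last two losses are asymptotic to each other, yet they have the largest and the smallest possible breakdown points.

## 4. Conclusion.

We have extended the stability formula for $\ell_1$-regression to M-regression with a general unimodal loss. Clean observations are charged by $\rho$, outliers are credited by its largest increment $\omega$, and the limiting balance is compared with the best fit to the clean data. The resulting formula (1) is exact for almost all data when the loss is strictly monotone on each side, and it is within one observation for all data when the loss is unbounded. For convex losses, and for the losses of Theorem 5, the breakdown point is determined for every design of full rank and every $y$. We have not settled bounded losses on designs that are not in general position, nor the choice between the two values of Theorem 1 in the cases that Theorems 2–5 leave open.
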